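# SAMPLING NOISE FIXES THE ANGLE: UNIVERSAL BIAS–DISCRETIZATION ALIGNMENT AT EQUAL NFE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whether discretization helps or harms a diffusion sampler depends on the angle between the solver's error and the bias of the learned flow. We ask what this angle is when the bias comes from a finite training set. We study the exact minimizer of denoising score matching on the $d$-dimensional torus, $d\ge3$, stopped at a time where sampling noise dominates. The limiting angle does not depend on the target. For every smooth positive density, its cosine tends to $-\sqrt{1-2/d}$ for Euler and to $\sqrt{d(d-2)/((d+2)(d+4))}$ for Heun. We determine the whole error curve as a function of the number of score evaluations (NFE), in both coupled and Wasserstein distance. With probability tending to one, the $W_2$ ranking at all sufficiently large equal budgets is Euler, midpoint, exact integration, RK4, Heun, from best to worst. In high dimension, Heun can be closer than Euler to the learned flow and more than three times farther from the target. The ranking ceases to be universal once the stopping time exceeds its statistically optimal scale.

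## 1 INTRODUCTION

A probability-flow sampler (Y. Song et al., 2021) integrates an imperfect field with an imperfect solver. Start three trajectories from the same noise. Let $X^\star$ be the exact-score endpoint, $\bar X$ the exactly integrated learned endpoint, and $X_m$ the output of solver $m$ after $M$ score evaluations. Following Anonymous (2026), put

$$B=\bar X-X^\star,\qquad E_m=X_m-\bar X,\qquad F_c=\|B\|,\qquad D_m=\|E_m\|. \tag{1}$$

The coupled target error $R_m=\|B+E_m\|$ satisfies

$$R_m^2=F_c^2+D_m^2+2\rho_mF_cD_m, \tag{2}$$

where $\rho_m$ is the $L_2$ cosine between $B$ and $E_m$.

That paper constructs one-dimensional fields with $\rho_{\rm E}<0$, for which Euler is eventually closer to the target than Heun. Its score error is chosen by hand, and for trained models it measures the alignment case by case. This suggests a question: *does fitting a finite sample determine the value of $\rho_m$?*

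One might expect a random sign, since sampling noise is centered. But the same noise enters both $B$ and $E_m$, and in dimension at least three their angle concentrates. In the regime of ordinary numerical orders we prove

$$\boxed{\ \rho_{\rm E}\longrightarrow-\sqrt{1-\frac2d},\qquad \rho_{\rm H}\longrightarrow\sqrt{\frac{d(d-2)}{(d+2)(d+4)}}\ } \tag{3}$$

for every smooth positive target, provided sampling noise is the main source of bias.

The paper makes three contributions.

- **Target-independent error curves.** Theorem 1 gives the asymptotics of every term in Equation 2 for a general class of Runge–Kutta methods. The same formulas hold in $W_2$.
- **One ranking for all targets.** Corollary 3 orders four classical solvers and exact integration, simultaneously at all budgets beyond an explicit threshold. The two second-order methods fall on opposite sides of exact integration.
- **The boundary of the law.** Proposition 4 shows that the upper restriction on the stopping time is sharp in order. Proposition 5 extends the favorable sign to DDIM.

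The results concern the empirical score on a periodic domain, with the dimension fixed and the sample size growing. All proofs are in the appendices.

## 2 RELATED WORK AND SCOPE

**Solver rankings with imperfect scores.** Anonymous (2026) is the closest work and supplies the geometry in Equation 2. Beyler & Bach (2025) give Wasserstein upper bounds for Euler and Heun, which do not order the actual errors. Salajegheh & Mudur (2026) study pre-asymptotic loss of order, and Jiao et al. (2025) study cancellation between two first-order defects.

**Gaussian and exact-score analyses.** Pierret & Galerne (2025) compute solver errors for Gaussian data. Hurault et al. (2025) and Wang et al. (2026) treat finite-sample effects for linear scores. Hurault et al. (2026) expand the signed Euler error for general targets with the exact score. Here the target is non-Gaussian and the learned field is random and nonlinear.

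Table 1: The closest precise statements.

| Result | Field | Conclusion |
|---|---|---|
| Anonymous (2026), Thm. 1 and Prop. 2 | Designed, $d=1$ | Euler can beat Heun in $W_2$ |
| Hurault et al. (2025) | Trained, linear | Expansion of Euler's averaged error for Gaussian data |
| Theorem 1 and Corollary 3 here | Empirical score, $d\ge3$ | Exact angles and a five-way $W_2$ ranking for every smooth positive target |

**Empirical scores and smoothing.** Lyu et al. (2025) show that a coarse final update prevents memorization, and prove an upper bound on the resulting $W_1$ error. The principle that shrinking noise reduces risk goes back to Stein (1956). Runge–Kutta methods appear as spectral regularizers for linear inverse problems in Rieder (2005).

**Linearized transport.** Replacing transport of an empirical measure by a Poisson equation is the approach of Caracciolo et al. (2014) and Ambrosio et al. (2019). Ambrosio et al. (2022) obtain a density-independent constant in two dimensions, and Manole et al. (2023) linearize kernel-based transport maps on the torus. Our formula for $F_c$ is what this approach predicts. The new part is the joint geometry of bias and solver error, with relative accuracy that is uniform as $M\to\infty$.

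## 3 SETUP: A SOLVER IS A FILTER ON SAMPLING NOISE

### 3.1 The empirical score with early stopping

Let $d\ge3$, and let $P^\star$ have a positive $C^\infty$ density $f$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The forward process is $dX_t=\sqrt2\,dW_t$. Its heat kernel $K_t$ has Fourier coefficients $e^{-t\mu_k}$, where $\mu_k=4\pi^2|k|^2$. Given independent training points $\xi_1,\dots,\xi_n\sim P^\star$, set

$$f_t=K_t*f,\qquad \hat f_t=\frac1n\sum_iK_t(\cdot-\xi_i),\qquad s_t=\nabla\log f_t,\qquad \hat s_t=\nabla\log\hat f_t.$$

The field $\hat s$ is the unrestricted minimizer of the empirical denoising score-matching loss.

Fix $T\ge1$ and draw $Z\sim f_T$ independently of the data. The two reverse flows, lifted to $\mathbb R^d$, are

$$Y_t=Z+\int_t^Ts_u(Y_u)\,du,\qquad \bar Y_t=Z+\int_t^T\hat s_u(\bar Y_u)\,du.$$

We take $X^\star=Y_0$, which has law $P^\star$, and $\bar X=\bar Y_\delta$. Throughout, the stopping time $\delta=\delta_n$ satisfies

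$$n\delta^{d/2}\gg\log^4n,\qquad \delta\ll\log^{-4}n. \tag{4}$$

The first condition keeps the smoothing length $\sqrt\delta$ slightly above the spacing of the training points.

Stopping causes an error of order at most $\delta$. Sampling causes one of order $\sigma$, where

$$\sigma^2=\delta^{1-d/2}/n.$$

We call the stopping time *noise-dominated* if $\delta\ll\sigma$, or equivalently $\delta\ll n^{-2/(d+2)}$.

### 3.2 Equal NFE and solver filters

A solver $m$ is an explicit Runge–Kutta method of order $p\ge1$, with $q$ stages, weights $b_i$ and nodes $c_i\in[0,1]$. With budget $M\in q\mathbb N$, it takes $M/q$ equal steps from $T$ to $\delta$. Define the normalized inverse budget and the solver's filter by

$$\theta=\frac{T-\delta}{M\delta},\qquad \chi_m(x)=\frac{qx\sum_ib_ie^{c_iqx}}{e^{qx}-1}. \tag{5}$$

The order conditions give

$$\chi_m(x)=1+\gamma_mx^p+O(x^{p+1}),\qquad \gamma_m=\frac{q^p}{p!}\Big(\sum_ib_ic_i^p-\frac1{p+1}\Big).$$

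We assume $\gamma_m\ne0$. This holds for the methods in Table 2.

Table 2: Filters at equal NFE.

| Solver | $p=q$ | $\chi_m(x)$ | $\gamma_m$ |
|---|---|---|---|
| Euler | 1 | $x/(e^x-1)$ | $-1/2$ |
| Midpoint | 2 | $x/\sinh x$ | $-1/6$ |
| Heun | 2 | $x\coth x$ | $1/3$ |
| RK4 | 4 | $2x(2+\cosh2x)/(3\sinh2x)$ | $4/45$ |

Norms and inner products of endpoints are in $L_2$ over $Z$, conditional on the data. The conditional laws of $\bar X$ and $X_m$ on the torus are $\bar P$ and $P_m^M$.

## 4 UNIVERSAL ALIGNMENT AND RANKING

### 4.1 The limiting error curves

Let $\Lambda$ be a Gamma variable with shape $\nu=d/2-1$ and rate $2$, and put

$$c_d=\frac{4}{(d-2)(8\pi)^{d/2}}.$$

Fix any $\Theta<\infty$. Below, $\simeq$ means that the ratio tends to one in probability as $n\to\infty$. Both $\simeq$ and $o_P$ are **uniform over all budgets with $\theta\le\Theta$**.

**Theorem 1 (Target-independent geometry).** *Suppose the stopping time is noise-dominated, and write $\chi=\chi_m(\theta\Lambda)$. Then*

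$$F_c^2\simeq c_d\sigma^2,\qquad D_m^2\simeq F_c^2\,\mathbb E(\chi-1)^2,\qquad R_m^2\simeq F_c^2\,\mathbb E\chi^2, \tag{6}$$

$$\rho_m=\frac{\mathbb E(\chi-1)}{\sqrt{\mathbb E(\chi-1)^2}}+o_P(1). \tag{7}$$

*The shared-noise coupling is asymptotically optimal for all three pairs:*

$$W_2(\bar P,P^\star)\simeq F_c,\qquad W_2(P_m^M,\bar P)\simeq D_m,\qquad W_2(P_m^M,P^\star)\simeq R_m. \tag{8}$$

*Moreover,*

$$W_2^2(P_m^M,P^\star)-W_2^2(\bar P,P^\star)=F_c^2\big\{\mathbb E\chi^2-1+o_P(\theta^p)\big\}. \tag{9}$$

None of the limits involves $f$. The remainder in Equation 9 shrinks with the step size, so it resolves the ranking even when the gaps are arbitrarily small.

**Corollary 2 (Universal angle).** *If also $M\delta\to\infty$, the solver has its ordinary order,*

$$D_m\simeq|\gamma_m|\,(\mathbb E\Lambda^{2p})^{1/2}F_c\,\theta^p,$$

*and, in probability,*

$$\rho_m\longrightarrow\operatorname{sign}(\gamma_m)\,\frac{\Gamma(\nu+p)}{\sqrt{\Gamma(\nu)\Gamma(\nu+2p)}}.$$

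*In particular, Equation 3 holds.*

**Corollary 3 (Universal ranking).** *Under the hypotheses of Theorem 1, each statement below holds with probability tending to one.*

*(a) Simultaneously for every $M\in4\mathbb N$ with $M\ge T/(\Theta\delta)$,*

$$W_2(P_{\rm E}^M,P^\star)<W_2(P_{\rm mid}^M,P^\star)<W_2(\bar P,P^\star)<W_2(P_{\rm RK4}^M,P^\star)<W_2(P_{\rm H}^M,P^\star).$$

*(b) Simultaneously for every even $M\ge(d+3)T/(4\delta)$,*

$$W_2(P_{\rm H}^M,\bar P)<W_2(P_{\rm E}^M,\bar P),\qquad W_2(P_{\rm E}^M,P^\star)<W_2(P_{\rm H}^M,P^\star).$$

*(c) If $d$ exceeds an absolute constant and the even budgets satisfy $\theta\to5.2/(d-2)$, then*

$$W_2(P_{\rm H}^M,\bar P)<W_2(P_{\rm E}^M,\bar P),\qquad W_2(P_{\rm H}^M,P^\star)>3\,W_2(P_{\rm E}^M,P^\star).$$

### 4.2 Why the target drops out

A Fourier mode of the sampling noise enters the score with time profile $e^{-\mu t}$. The exact flow integrates this profile, while a solver applies a quadrature rule to it. The ratio of the two is $\chi_m(\theta\delta\mu)$. Euler and midpoint underestimate the integral of every such exponential, so they reproduce less of the noise. Heun and RK4 overestimate it.

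To first order, the displacement caused by the noise is proportional to $1/f$. The noise has local variance proportional to $f$, and squared displacement is averaged against $f$. These factors cancel. For $d\ge3$, most of the squared error is spread over many modes with $\mu\asymp1/\delta$, and a law of large numbers applies. The variable $\Lambda$ describes how this error is distributed over $\delta\mu$.

As $d\to\infty$, the limits in Equation 3 approach $-1$ and $+1$. Thus the collinear configuration that Anonymous (2026) designs in one dimension arises from sampling noise in high dimension.

## 5 OTHER STOPPING TIMES AND DDIM

For fixed data, Euler with step $h$ has $E_{\rm E}=hL+O(h^2)$. Let $L^\star$ be the corresponding coefficient for the exact score on $[0,T]$, and define

$$I(f)=\|s_0(X^\star)\|^2,\qquad A(f)=-\langle s_0(X^\star),L^\star\rangle.$$

**Proposition 4 (End of the universal regime).** *Under Equation 4 alone,*

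$$F_c^2=I(f)\delta^2+c_d\sigma^2+o_P(\delta^2+\sigma^2),$$

$$\langle B,L\rangle=A(f)\,\delta-\frac{1}{2n(8\pi\delta)^{d/2}}+o_P\Big(\delta+\frac1{n\delta^{d/2}}\Big). \tag{10}$$

*Let $f=1+a\cos2\pi x_1$ with a small fixed $a\neq0$, and let $\delta\gg n^{-2/(d+2)}$. Then, with probability tending to one, Heun is closer than Euler to $P^\star$ in $W_2$ at every sufficiently large even budget.*

For nonuniform $f$, the leading expression for $F_c^2$ is minimized at $\delta\asymp n^{-2/(d+2)}$. The two terms of Equation 10 balance at this same scale when $A(f)\neq0$.

DDIM (J. Song et al., 2021) is Euler's method in the variable $\sqrt t$. On our grid, its step from $t$ to $t-h$ is

$$y\mapsto y+2\sqrt t\,(\sqrt t-\sqrt{t-h})\,\hat s_t(y).$$

**Proposition 5 (DDIM beats exact integration).** *Suppose $\delta\log n\ll\sigma$. With probability tending to one, $W_2(P^M_{\rm DDIM},P^\star)<W_2(\bar P,P^\star)$ for every sufficiently large $M$.*

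In these two propositions the budget threshold may depend on the data.

## 6 LIMITATIONS AND CONCLUSION

The proofs use a density bounded below, a grid uniform in $t$, and the unrestricted score-matching minimizer. They do not cover tails on $\mathbb R^d$, other grids, dimensions one and two, or full memorization. The sample size needed to approach the limits grows quickly with $d$. Euler's gain is a smoothing effect, and in this regime a larger $\delta$ would also help.

We report no experiments. Anonymous (2026) observes reversal in 77 of 135 comparisons for $d=2$ and in all 27 for $d=32$. The Euler expression in Equation 3 equals $0$ and about $-0.97$ at these dimensions. The agreement in direction is only suggestive, because those experiments use small neural networks.

When the bias is sampling noise, the alignment can be computed without knowing the target. It is determined by the dimension, the normalized budget and the solver's quadrature rule.

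## A CONVENTIONS AND REGULARITY OF THE LEARNED FIELD

Constants may depend on $f,d,T,\Theta$ and the solver, but not on $n$, $M$ or $Z$. Put $\eta_t=\hat f_t-f_t$ and

$$\ell(t)=\frac{\log n}{\sqrt{nt^{d/2}}},\qquad \ell_0=\ell(\delta),\qquad \kappa(t)=\sqrt t+\ell_0,\qquad \omega=\ell_0\delta^{3/4}+\ell_0^2\sqrt\delta.$$

Since $\ell_0\sqrt\delta=\sigma\log n$, Equation 4 gives $\ell_0\to0$ and $\omega=o(\sigma)$. Since $d\ge3$,

$$\int_t^T\frac{\ell(u)}u\,du\le C\ell(t),\qquad \int_t^T\frac{\ell(u)}{\sqrt u}\,du\le C\ell(t)\sqrt t,\qquad \int_\delta^T\ell(u)\,du\le C\ell_0\delta^{3/4}. \tag{11}$$

Write $g\prec w(t)$ if

$$\|\partial_t^a\nabla^bg_t\|_\infty\le Cw(t)\,t^{-a-b/2}\quad\text{on }[\delta,T]$$

for the finitely many derivative orders used below. By the product rule, such bounds multiply.

**Lemma 6.** *With probability tending to one, $\eta\prec\ell(t)$.*

*Proof.* The heat equation reduces the claim to spatial derivatives. Each component of $\nabla^bK_t(x-\xi_i)$ is bounded by $Ct^{-(d+b)/2}$ and has variance at most $Ct^{-d/2-b}$. Since $nt^{d/2}\ge1$, Bernstein's inequality gives the bound at one point $(t,x)$. A large enough $C$ makes the failure probability smaller than any prescribed power of $1/n$. On $[\delta,T]\times\mathbb T^d$, the summands have Lipschitz constants polynomial in $n$. A union bound over a net of polynomial size completes the proof. □

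We work on this event, which does not depend on $M$. For large $n$, $\hat f_t\ge\frac12\min f$, and hence $1/\hat f\prec1$. Direct calculation gives $\hat s=s+v+r$, where

$$v_t=\frac{\nabla\eta_t}{f},\qquad r_t=\nabla\eta_t\,\frac{f-f_t-\eta_t}{f\hat f_t}-\frac{\eta_ts_t}{\hat f_t}.$$

All derivatives of $s$ are bounded, and $f-f_t\prec t$. Therefore

$$v\prec\frac{\ell(t)}{\sqrt t},\qquad r\prec\frac{\ell(t)\kappa(t)}{\sqrt t},\qquad \hat s\prec\frac{\kappa(t)}{\sqrt t},\qquad \|\nabla\hat s_t\|_\infty\le C\Big(1+\frac{\ell(t)}t\Big). \tag{12}$$

Apply Gronwall's inequality with the Lipschitz constant of $s$, and use Equation 11. Together with $|Y_t-X^\star|\le Ct$, this yields

$$|\bar Y_t-Y_t|\le C\ell(t)\sqrt t,\qquad |\bar Y_t-X^\star|\le C\sqrt t\,\kappa(t). \tag{13}$$

## B A LINEARIZATION UNIFORM IN THE BUDGET

The step size is $h=q\theta\delta$, and the grid is $t_j=\delta+jh$. Because $\theta\le\Theta$, we have $t_{j+1}\le Ct_j$. Grid sums of powers of $t$ are therefore comparable to integrals. Define the quadrature error

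$$Q_j[g]=h\sum_ib_i\,g(t_{j+1}-c_ih)-\int_{t_j}^{t_{j+1}}g(t)\,dt.$$

It vanishes on polynomials of degree less than $p$, so

$$|Q_j[g]|\le Ch^{p+1}\sup_{[t_j,t_{j+1}]}|g^{(p)}|. \tag{14}$$

Set $\phi_0(x)=\int_\delta^T\eta_t(x)\,dt$ and $\phi_m(x)=\sum_jQ_j[\eta_\cdot(x)]$.

**Lemma 7.** *Uniformly in $Z$ and in $\theta\le\Theta$,*

$$B=-\delta s_0(X^\star)+\frac{\nabla\phi_0}{f}(X^\star)+O(\delta^2+\omega), \tag{15}$$

$$E_m=\frac{\nabla\phi_m}{f}(X^\star)+O\big(\theta^p(\delta+\omega)\big). \tag{16}$$

*Proof.* **Bias.** We have

$$B=(Y_\delta-X^\star)+\int_\delta^T\big[s_t(\bar Y_t)-s_t(Y_t)+v_t(\bar Y_t)+r_t(\bar Y_t)\big]dt.$$

The first term is $-\delta s_0(X^\star)+O(\delta^2)$. By Equations 12 and 13, the integrand differs from $v_t(X^\star)$ by at most $C\ell(t)\kappa(t)/\sqrt t$. By Equation 11, this difference integrates to $O(\omega)$.

**One numerical step.** Let $\Psi_j$ be the step from $t_{j+1}$ to $t_j$. Write $\kappa_j=\kappa(t_j)$ and $\tau_j=\Psi_j(\bar Y_{t_{j+1}})-\bar Y_{t_j}$. Rescale the field:

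$$G(u,y)=\sqrt{t_j}\;\hat s_{t_{j+1}-t_ju}\big(\bar Y_{t_{j+1}}+\sqrt{t_j}\,y\big),\qquad 0\le u\le h/t_j\le q\Theta.$$

Equation 12 gives $\|G\|_{C^{p+2}}\le C\kappa_j$. Let $y(u)$ solve $y'=G(u,y)$ from $0$, and let $y_i(w)$ be the stages of a step of length $w$ from $0$. By the chain rule, and induction over stages, these functions have $C^{p+1}$ norm $O(\kappa_j)$ on $[0,h/t_j]$. Consider

$$N(w)=w\sum_ib_i\big[G(c_iw,y_i(w))-G(c_iw,0)\big]-\int_0^w\big[G(u,y(u))-G(u,0)\big]du.$$

This is the local error for the field $G$ minus the local error for the frozen field $G(u,0)$. Both are $O(w^{p+1})$ as $w\to0$, so $N$ and its first $p$ derivatives vanish at $0$. The identity

$$G(u,y)-G(u,0)=\int_0^1\nabla G(u,zy)\,y\,dz$$

shows that $\|N\|_{C^{p+1}}\le C\kappa_j^2$. Taylor's theorem gives $|N(w)|\le C\kappa_j^2w^{p+1}$. Undoing the scaling,

$$\tau_j=Q_j[\hat s_\cdot(\bar Y_{t_{j+1}})]+O(\beta_j),\qquad \beta_j:=\kappa_j^2h^{p+1}t_j^{-p-1/2}.$$

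In particular, $|\tau_j|\le C\beta_j/\kappa_j$. By Equation 14, each of the following changes costs $O(\beta_j)$:

- Replace $\bar Y_{t_{j+1}}$ by $X^\star$, using $\|\partial_t^p\nabla\hat s\|_\infty\le C\kappa t^{-p-1}$ and Equation 13.
- Drop $s$, using $\|\partial_t^ps\|_\infty\le Ct^{1/2-p}\le C\kappa^2t^{-p-1/2}$.
- Drop $r$, using Equation 12 and $\ell(t)\le\kappa(t)$.

Hence $\tau_j=Q_j[v_\cdot(X^\star)]+O(\beta_j)$.

**Propagation.** Let $\Psi_{<j}=\Psi_0\circ\dots\circ\Psi_{j-1}$, with $\Psi_{<0}$ the identity. Telescoping gives

$$E_m=\sum_j\big[\Psi_{<j}(\bar Y_{t_j}+\tau_j)-\Psi_{<j}(\bar Y_{t_j})\big].$$

By Equation 12, $\|\nabla\Psi_i-I\|_\infty\le Ch(1+\ell(t_i)/t_i)$. The sum of these bounds over $i<j$ is at most $C(t_j+\ell_0)\le C\kappa_j$. Thus $\|\nabla\Psi_{<j}-I\|_\infty\le C\kappa_j$, and the $j$th summand equals $\tau_j+O(\beta_j)$.

Finally, $(h/t_j)^p\le C\theta^p\delta/t_j$, so

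$$\sum_j\beta_j\le C\theta^p\delta\int_\delta^T(t+\ell_0^2)\,t^{-3/2}\,dt\le C\theta^p(\delta+\omega).\qquad\square$$

## C A SPECTRAL LAW OF LARGE NUMBERS

Let $H=L^2(\mathbb T^d,dx/f;\mathbb R^d)$. Since $X^\star$ has density $f$, we have $\|(\nabla\phi/f)(X^\star)\|=\|\nabla\phi\|_H$. Expand

$$\eta_t=\sum_{k\ne0}z_ke^{-t\mu_k}e^{2\pi ik\cdot x},\qquad \mathbb E|z_k|^2\le1/n.$$

For a continuous function $a:[0,\infty)\to\mathbb R$ of polynomial growth, define

$$\phi[a]=\sum_{k\ne0}z_k\,a(\delta\mu_k)\,\frac{e^{-\delta\mu_k}}{\mu_k}\,e^{2\pi ik\cdot x}.$$

**Lemma 8.** *For fixed such functions $a$ and $b$, in probability,*

$$\sigma^{-2}\langle\nabla\phi[a],\nabla\phi[b]\rangle_H\longrightarrow c_d\,\mathbb E[a(\Lambda)b(\Lambda)].$$

*Proof.* By polarization, take $b=a$. Put $V=\delta^{1-d/2}$, which tends to infinity. Write $\nabla\phi[a]=n^{-1}\sum_i\zeta_i$, with $\zeta_i=g(\cdot-\xi_i)-g*f$. The kernel $g$ has mean zero, and its other Fourier coefficients are

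$$\hat g(k)=i\sqrt\delta\;\Phi(2\pi\sqrt\delta\,k),\qquad \Phi(z)=\frac{z}{|z|^2}\,a(|z|^2)\,e^{-|z|^2}.$$

In particular, $\sup_k|\hat g(k)|\le C$.

**The kernel.** Extend the lattice values of $\Phi$ as constants on the surrounding lattice cubes, with zero on the central cube. These step functions are dominated by $C|z|^{-1}e^{-c|z|^2}$, which is square integrable for $d\ge3$. They therefore converge to $\Phi$ in $L^2$. Parseval's identity and polar coordinates give

$$\|g\|_2^2/V\longrightarrow(2\pi)^{-d}\int|\Phi|^2=c_d\,\mathbb Ea(\Lambda)^2.$$

Here we used $\int|z|^{-2}e^{-2|z|^2}dz=\int_2^\infty(\pi/u)^{d/2}du=(2\pi)^dc_d$.

Continuity of translation in $L^2$ also gives, for each coordinate vector $e_l$,

$$\int|g(y)|^2\,|1-e^{2\pi iy_l}|^2\,dy=\sum_k|\hat g(k+e_l)-\hat g(k)|^2=o(V).$$

By Cauchy–Schwarz, $\int|g(y)|^2|y|\,dy=o(V)$ over $[-\frac12,\frac12]^d$.

**The mean.** We have $\|g*f\|_H=O(1)$ and $\int f(x-y)/f(x)\,dx=1+O(|y|)$. Hence

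$$\mathbb E\|\zeta_1\|_H^2=\int|g(y)|^2\int\frac{f(x-y)}{f(x)}\,dx\,dy-\|g*f\|_H^2=\|g\|_2^2+o(V).$$

Since $\sigma^2=V/n$, the expectation of $\sigma^{-2}\|\nabla\phi[a]\|_H^2$ has the claimed limit.

**The variance.** Split $n^{-2}\sum_{i,j}\langle\zeta_i,\zeta_j\rangle_H$ into diagonal and off-diagonal parts. Since $\|\zeta_i\|_H^2\le CV$, the diagonal part has variance at most $CV^2/n^3$.

Convolution with $g$ is bounded on $L^2$ uniformly in $n$. Therefore $\mathbb E\langle\zeta_1,u\rangle_H^2\le C\|u\|_H^2$ for each $u\in H$, and $\mathbb E\langle\zeta_1,\zeta_2\rangle_H^2\le CV$. Distinct unordered pairs are uncorrelated, so the off-diagonal part has variance at most $CV/n^2$. Both variances are $o(\sigma^4)$. □

## D FROM COUPLED ERRORS TO $W_2$

The next lemma shows that a displacement close to a gradient with small Hessian is close to an optimal displacement.

**Lemma 9.** *Let $U,V$ be $\mathbb R^d$-valued random variables, and let $S=V-U\in L_2$. On an enlarged probability space, choose $\Delta$ so that $V-\Delta$ has the law of $U$ on $\mathbb T^d$ and $\|\Delta\|$ is the $W_2$ distance between the two torus laws. Suppose a periodic function $\psi$ satisfies*

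$$\|\nabla^2\psi\|_\infty\le\varepsilon,\qquad \|S-\nabla\psi(V)\|\le\varepsilon\|S\|.$$

*Then $\|S-\Delta\|^2\le6\varepsilon\|S\|^2$.*

*Proof.* Optimality gives $\|\Delta\|\le\|S\|$. Expand both sides of $\mathbb E\psi(V-\Delta)=\mathbb E\psi(V-S)$ about $V$ to obtain

$$|\langle\nabla\psi(V),S-\Delta\rangle|\le\varepsilon\|S\|^2.$$

Since $\|S-\Delta\|\le2\|S\|$, it follows that $\langle S,S-\Delta\rangle\le3\varepsilon\|S\|^2$. Now use

$$\|S-\Delta\|^2=2\langle S,S-\Delta\rangle+\|\Delta\|^2-\|S\|^2.\qquad\square$$

*Proof of Theorem 1.* **Coupled quantities.** Equation 5 gives

$$\sum_jQ_j[e^{-\mu\,\cdot}]=\big(\chi_m(\theta\delta\mu)-1\big)\,\frac{e^{-\delta\mu}-e^{-T\mu}}{\mu}.$$

Put $a_\theta(\lambda)=(\chi_m(\theta\lambda)-1)/\theta^p$ and $a_0(\lambda)=\gamma_m\lambda^p$. Because $c_i\le1$, the function $(\chi_m(x)-1)/x^p$ is bounded and Lipschitz on $[0,\infty)$. Thus

$$|a_\theta(\lambda)|\le C\lambda^p,\qquad |a_\theta(\lambda)-a_{\theta'}(\lambda)|\le C|\theta-\theta'|\lambda^{p+1}. \tag{17}$$

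The potentials $\phi_0$ and $\theta^{-p}\phi_m$ differ from $\phi[1]$ and $\phi[a_\theta]$ only by terms containing $e^{-T\mu_k}$. The gradients of these terms have $H$-norm $O_P(n^{-1/2})=o_P(\sigma)$, uniformly in $\theta$.

The $H$-norm is equivalent to the unweighted $L^2$ norm. Parseval, Equation 17 and Lemma 8 for $\lambda^{p+1}$ therefore show that $\theta\mapsto\nabla\phi[a_\theta]$ has Lipschitz constant $O_P(\sigma)$. Apply Lemma 8 on a finite net of $[0,\Theta]$, and then refine the net. Since $\delta+\omega=o(\sigma)$, Lemma 7 yields, uniformly in $\theta$,

$$\frac{F_c^2}{c_d\sigma^2}=1+o_P(1),\qquad \frac{\langle B,E_m\rangle}{c_d\sigma^2\theta^p}=\mathbb Ea_\theta(\Lambda)+o_P(1),\qquad \frac{D_m^2}{c_d\sigma^2\theta^{2p}}=\mathbb Ea_\theta(\Lambda)^2+o_P(1). \tag{18}$$

The functions $\mathbb Ea_\theta(\Lambda)^2$ and $\mathbb E\chi_m(\theta\Lambda)^2$ are continuous on $[0,\Theta]$. They are positive because $\chi_m$ is analytic, $\chi_m(0)=1$ and $\gamma_m\ne0$. Hence they are bounded below, and Equations 6 and 7 follow.

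**Optimality of the couplings.** Equations 11 and 14 give

$$\|\phi_0\|_\infty\le C\omega,\qquad \|\nabla\phi_0\|_\infty\le C\ell_0\sqrt\delta,\qquad \|\nabla^2\phi_0\|_\infty\le C\ell_0, \tag{19}$$

and the same bounds multiplied by $\theta^p$ for $\phi_m$. By Lemma 7, the three endpoints lie within $C\ell_0\sqrt\delta$ of each other.

Let $\psi_0=\phi_0/f$ and $\psi_m=\phi_m/f$. Their Hessians are $O(\ell_0)$ and $O(\theta^p\ell_0)$. If $V$ is any of the three endpoints, Lemma 7 and Equation 19 give

$$B=\nabla\psi_0(V)+O(\delta+\omega),\qquad E_m=\nabla\psi_m(V)+O\big(\theta^p(\delta+\omega)\big).$$

By Equation 6, Lemma 9 applies with a uniform $\varepsilon=o_P(1)$ to the triples

$$(U,V,\psi)=(X^\star,\bar X,\psi_0),\quad(\bar X,X_m,\psi_m),\quad(X^\star,X_m,\psi_0+\psi_m).$$

This proves Equation 8.

**The gap.** Let $\Delta_0$ and $\Delta_m$ be the optimal displacements for the first and third triples. Then $(X_m,\bar X-\Delta_0)$ couples $P_m^M$ with $P^\star$, and $(\bar X,X_m-\Delta_m)$ couples $\bar P$ with $P^\star$. Their costs give

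$$2\langle\Delta_m,E_m\rangle-D_m^2\le W_2^2(P_m^M,P^\star)-W_2^2(\bar P,P^\star)\le2\langle\Delta_0,E_m\rangle+D_m^2. \tag{20}$$

By Lemma 9, $\|\Delta_0-B\|$ and $\|\Delta_m-B-E_m\|$ are $o_P(\sigma)$. Both bounds in Equation 20 therefore equal $2\langle B,E_m\rangle+D_m^2+o_P(\sigma D_m)$. Equation 18 now gives Equation 9. □

## E PROOFS OF THE COROLLARIES

*Proof of Corollary 2.* Let $\theta\to0$ in Equation 18. Use Equation 17 and $\mathbb E\Lambda^j=2^{-j}\Gamma(\nu+j)/\Gamma(\nu)$. □

*Proof of Corollary 3.* (a) For $x>0$,

$$0<\chi_{\rm E}<\chi_{\rm mid}<1<\chi_{\rm RK4}<\chi_{\rm H}.$$

This follows from $e^x-1>\sinh x>x$ and the identities

$$y(2+\cosh y)-3\sinh y=\sum_{j\ge2}\frac{(2j-2)\,y^{2j+1}}{(2j+1)!},\qquad \chi_{\rm H}-\chi_{\rm RK4}=\frac x3\tanh x.$$

Divide the four successive differences of $\mathbb E\chi^2$ by $\theta,\theta^2,\theta^4,\theta^2$, respectively. The quotients are continuous and positive on $(0,\Theta]$. As $\theta\to0$, they tend to

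$$\mathbb E\Lambda,\qquad \tfrac13\mathbb E\Lambda^2,\qquad \tfrac8{45}\mathbb E\Lambda^4,\qquad \tfrac23\mathbb E\Lambda^2.$$

Each quotient is thus bounded below, so each difference dominates the corresponding remainders in Equation 9.

(b) Take $\Theta=4/(d+3)$. The target inequality follows as in (a). For the numerical inequality, write $\|\cdot\|_2$ for the norm over $\Lambda$. We have

$$\|\Lambda^2\|_2/\|\Lambda\|_2=\tfrac14\sqrt{(d+2)(d+4)},$$

so $\theta\|\Lambda^2\|_2\le\|\Lambda\|_2$. Use $0\le x\coth x-1\le x^2/3$ and $\chi_{\rm E}(x)=\frac x2\coth\frac x2-\frac x2$ to obtain

$$\|\chi_{\rm H}(\theta\Lambda)-1\|_2\le\tfrac13\theta\|\Lambda\|_2,\qquad \|\chi_{\rm E}(\theta\Lambda)-1\|_2\ge\big(\tfrac12-\tfrac1{12}\big)\theta\|\Lambda\|_2.$$

The ratio is at most $4/5$. Equations 6 and 8 finish the proof.

(c) At $\theta=5.2/(d-2)$, the variable $\theta\Lambda$ has mean $1.3$ and variance $1.69/\nu$. The filters are Lipschitz, so $\chi_m(\theta\Lambda)\to\chi_m(1.3)$ in $L^2$ as $d\to\infty$. Now

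$$\chi_{\rm E}(1.3)=0.4870\ldots,\qquad \chi_{\rm H}(1.3)=1.5086\ldots.$$

At this point $\chi_{\rm H}-1<1-\chi_{\rm E}$ and $\chi_{\rm H}>3\chi_{\rm E}$. Fix $d$ large, and apply Equations 6 and 8. □

## F PROOFS OF PROPOSITIONS 4 AND 5

In this appendix, constants in remainders written as powers of $h$ may depend on $n$ and the data.

Let $J_t$ be the Jacobian of the learned flow from time $t$ to time $\delta$, evaluated along $\bar Y$. In the reverse clock $u=T-t$, write $y(u)=\bar Y_{T-u}$. The classical expansion of Euler's error gives $L=-\frac12\int J\,y''\,du$ (Hairer et al., 1993, Section II.8). Since $dJ/du=-J\nabla\hat s$, integration by parts yields

$$L=-\tfrac12\hat s_\delta(\bar X)+\tfrac12J_T\,\hat s_T(Z)-\tfrac12\int_\delta^TJ_t\,(\nabla\hat s_t\,\hat s_t)(\bar Y_t)\,dt. \tag{21}$$

The same formula with $s$, $Y$ and lower limit $0$ gives $L^\star$, a smooth periodic function of $X^\star$.

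*Proof of Proposition 4.* Equations 12 and 13 give

$$|\hat s_t(\bar Y_t)-s_t(Y_t)|\le C\ell(t)/\sqrt t,\qquad \|\nabla\hat s_t(\bar Y_t)-\nabla s_t(Y_t)\|\le C\ell(t)/t.$$

The learned and exact Jacobians are thus bounded and differ by $O(\delta+\ell_0)$. The last two terms of Equation 21 differ from their exact-score counterparts by $O(\delta+\ell_0+\ell_0^2/\sqrt\delta)$. Up to the same error, $\hat s_\delta(\bar X)$ equals $s_0(X^\star)+v_\delta(X^\star)$. Since $-\frac\delta2\eta_\delta=\phi[-\lambda/2]$,

$$\delta L=\delta L^\star+\frac{\nabla\phi[-\lambda/2]}{f}(X^\star)+O(\delta^2+\omega). \tag{22}$$

Let $w$ be a fixed smooth periodic field, and let $\phi$ be $\phi_0$ or $\phi[-\lambda/2]$. Then

$$\Big\langle w(X^\star),\frac{\nabla\phi}f(X^\star)\Big\rangle=-\int\phi\,\operatorname{div}w=O(\omega).$$

So the cross terms between the deterministic and random parts of Equations 15 and 22 are $o(\delta\sigma)$. Lemma 8 now gives both expansions, because $c_d\,\mathbb E\Lambda=(8\pi)^{-d/2}$.

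For $f=1+a\cos2\pi x_1$, we have $s_t=e^{-4\pi^2t}s_0+O(a^2)$, and the exact flow is $O(a)$ from the identity in $C^1$. Equation 21 for the exact score gives

$$L^\star=-\tfrac12(1-e^{-4\pi^2T})\,s_0(X^\star)+O(a^2).$$

Hence $A(f)=\pi^2a^2(1-e^{-4\pi^2T})+O(a^3)$, which is positive for small $a\neq0$.

Suppose $\delta\gg n^{-2/(d+2)}$, so that $\sigma=o(\delta)$. Lemma 9 applies with $\psi=-\delta\log f$ and $\varepsilon=o_P(1)$ to $(X^\star,X_{\rm E})$ for all large $M$. Also $\|L\|=O_P(1)$. The lower bound in Equation 20 shows that Euler's squared target distance exceeds that of $\bar P$ by at least

$$2h\delta\big(A(f)+o_P(1)\big)-O(h^2).$$

Heun's squared target distance differs from that of $\bar P$ by $O(h^2)$. □

*Proof of Proposition 5.* The DDIM step multiplies the score by $h+h^2/(4t)+O(h^3)$. Its endpoint error is therefore $hL_{\rm D}+O(h^2)$, where

$$L_{\rm D}=L+\frac14\int_\delta^TJ_t\,\hat s_t(\bar Y_t)\,\frac{dt}t.$$

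Equations 11–13 give $\|J_t-I\|\le C\kappa(t)$ and

$$J_t\,\hat s_t(\bar Y_t)=v_t(X^\star)+O\big(1+\kappa(t)^2/\sqrt t\big).$$

Extending the integral of $v_t/t$ to infinity costs $O_P(n^{-1/2})$ in $L_2$. Combining these estimates with Equation 22 and $\delta\log n=o(\sigma)$, we obtain, in $L_2$,

$$\delta L_{\rm D}=\frac{\nabla\phi[a]}f(X^\star)+o_P(\sigma),\qquad a(\lambda)=-\frac\lambda2+\frac\lambda4\int_1^\infty e^{-\lambda(u-1)}\frac{du}u.$$

The function $a$ has linear growth and extends continuously to $a(0)=0$. The Gamma integral gives

$$\mathbb Ea(\Lambda)=-\frac{\mathbb E\Lambda}2\Big[1-\frac12\int_1^\infty\Big(\frac2{1+u}\Big)^{d/2}\frac{du}u\Big]\le-\frac{\mathbb E\Lambda}2\,(1-\log2)<0.$$

By Lemma 8 and $\|\Delta_0-B\|=o_P(\sigma)$, we have $\langle\Delta_0,L_{\rm D}\rangle<0$ with probability tending to one. The upper bound in Equation 20 holds for any sampler. For DDIM it equals $2h\langle\Delta_0,L_{\rm D}\rangle+O(h^2)$, which is negative for all small $h$. □
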